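# Optimal Compression of Every Set of Activity Patterns under Dale's Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron is either excitatory or inhibitory, so a synaptic matrix must be *sign-consistent*. Allen-Zhu, Gelashvili, Micali and Shavit determined, up to logarithms, what this constraint costs on worst-case finite sets of inputs.

We determine what it costs on *every* set of inputs. We give an explicit formula for the least error of a sign-consistent matrix with $m$ rows whose wiring does not depend on the labels of the input neurons. The formula is tight up to powers of $\log m$, with no loss in the number of input neurons. It shows that the sparse random matrix of Allen-Zhu et al. is optimal set by set. Dale's principle turns out to cost only logarithms for subspaces and a factor $k$ for arrays of rank $k$. For general sets of Gaussian width $g$, it raises Gordon's dimension $g^2/\varepsilon^2$ to $\tilde\Theta(g^4/\varepsilon^3)$.

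## 1 Introduction

Convergent pathways in the brain pass the activity of many neurons through few. Ganguli and Sompolinsky [GS12] asked how narrow such a pathway can be if similar patterns are to remain similar, and proposed random synaptic matrices as the mechanism. By Dale's principle such a matrix is *sign-consistent*: no column has entries of both signs. It should also be sparse.

Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] introduced the distribution $\mathcal A^{m,d,s}$ on $m\times d$ matrices. Each column independently picks $s$ random rows and one random sign, and has the value $\pm1/\sqrt s$ in those rows. They proved that $m=O(\varepsilon^{-2}\log^2n)$ rows preserve any $n$ vectors. They also proved that no sign-consistent Johnson-Lindenstrauss (JL) distribution does much better when $n=\mathrm{poly}(d)$. Without the constraint, $O(\varepsilon^{-2}\log n)$ rows suffice.

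This is a worst-case statement. The patterns of a given neural population have structure, and one wants to know how far *those* patterns can be compressed.

**Compressing a Set of Patterns.** Throughout, $T$ is a subset of the unit ball of $\mathbb R^d$ containing at least one unit vector. Put
$$\mathrm{err}(A,T)=\sup_{x,x'\in T}|\langle Ax,Ax'\rangle-\langle x,x'\rangle|.$$
A distribution over matrices *compresses $T$ with error $\varepsilon$* if
$$\mathbb E\,\mathrm{err}(A,\pi T\cup\{y\})\le\varepsilon\quad\text{for every coordinate permutation }\pi\text{ and every unit vector }y.$$
The distribution may be designed for the shape of $T$, but it does not know which neuron plays which role. The vector $y$ is one unforeseen input, as in the JL lemma.

### 1.1 Two Challenges

**Euclidean Geometry Is Not Enough.** For Gaussian matrices, the number of rows is governed by the Gaussian width $g(T)=\mathbb E\sup_{x\in T}|\langle\mathbf g,x\rangle|$ [Gor88]. Under Dale's principle, rotating $T$ can change the answer quadratically.

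**The Hard Instance Is Given.** Earlier lower bounds choose a convenient set of inputs. We must instead defeat every matrix using an arbitrary prescribed set.

### 1.2 Our Contributions

We write $X\lesssim Y$ if $X\le C\log^C(2m)\,Y$ for an absolute constant $C$. The symbols $O$ and $\Omega$ hide only absolute constants.

Let $\|z\|_T=\sup_{x\in T}|\langle x,z\rangle|$. Let $\xi$ have independent coordinates, equal to $+1$ or $-1$ with probability $\rho/2$ each and to $0$ otherwise. The *profile* of $T$ is
$$B(\rho)=\mathbb E\|\xi\|_T,\qquad w=B(1)\ge1/\sqrt2 .$$
It is the width of $T$ seen by recording a random fraction $\rho$ of the neurons. With $L=\ln(e/\rho)$, define
$$Q(\rho)=\frac{L\,B(\rho)^2}{L+s+\rho m},\qquad P(\rho)=\frac{L\,B(\rho)}{L+\min\{s,\sqrt{Lm}\}+\sqrt{\rho m}},$$
$$\Gamma(m,s)=\frac1s+\sup_{0<\rho\le1}\big(Q(\rho)+P(\rho)\big),\qquad\Delta(m,s)=\Gamma(m,s)+\frac{sw^2}m .$$
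We prove two main results.

**Thm 1.** "AN UPPER BOUND FOR EVERY SET." *The distribution $\mathcal A^{m,d,s}$ compresses $T$ with error $\lesssim\Delta(m,s)$ whenever $\Delta(m,s)\le1$.*

**Thm 2.** "A MATCHING LOWER BOUND FOR EVERY SET." *Let $m$ be below $d$ by a polylogarithmic factor. If a sign-consistent distribution with $m$ rows and $s_0$ non-zeros per column compresses $T$ with small error $\varepsilon$, then $\Delta(m,s)\lesssim\varepsilon$ for some $s\le\max\{s_0,1/\varepsilon\}$.*

The optimal error is therefore $\min\{1,\min_s\Delta(m,s)\}$, up to powers of $\log m$. The answer is simplest for small constant $\varepsilon$. Ignoring powers of $\log d$, the optimal number of rows is then
$$\max_{1/(2w^2)\le\rho\le1}\ \frac{B(\rho)^2}{\rho}.$$
The term $\rho=1$ alone is the answer without Dale's principle.

**Additional Results.**

**Thm 3.** Without the sign constraint, the same lower bound holds with $\Gamma$ in place of $\Delta$, and the sparse JL matrix of Kane and Nelson [KN14] attains it. So $\Gamma$ is the price of sparsity, and $sw^2/m$ is the price of sign-consistency.

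**Thm 4.** Sets of Gaussian width $g$, in unrestricted ambient dimension, need $\tilde\Theta(g^4/\varepsilon^3)$ rows in the worst case.

### 1.3 In Sum

Dale's principle limits the density of connections to about $\varepsilon/w^2$. The cost of that limit is determined by how the patterns look on random subpopulations. Once the density is chosen correctly, unequal synaptic strengths and correlated wiring gain at most logarithmic factors, whatever the patterns are.

We do not determine those logarithmic factors. Our lower bounds also do not cover wiring learned from the labeled patterns.

## 2 Related Mathematical Work

Jagadeesan [Jag17] and Skorski [Sko20] simplified the upper bound of [AGMS14], and Jagadeesan added dimension–sparsity tradeoffs. These works treat one vector at a time.

For matrices with independent signs, the closest work is by Bourgain, Dirksen and Nelson [BDN15]. They bound the error on an arbitrary set by a parameter built from randomly restricted Gaussian processes, and our profile is a simpler relative of that parameter. Their theorem loses powers of $\log d$, needs $s\ge\varepsilon^{-2}\mathrm{polylog}(d)$, and has no general converse. Plan and Vershynin [PV25] give a bound in terms of the Gaussian width alone. For subspaces and independent signs, bounds with sharper logarithms than ours are known; see [Hei26]. We know of no earlier lower bound against all sparse, or all sign-consistent, distributions that is tight for every set.

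Several ingredients of the proofs are borrowed.

- Lemma 4.2 is modeled on Chevet's inequality for Gaussian matrices.
- Bounding $\ell_\infty$ entropy by Rademacher averages, through fat-shattering, follows [SST10].
- Our couplings follow the pattern of Hoeffding's comparison of sampling with and without replacement [Hoe63].
- The pigeonhole argument in Appendix B.1 is due to Nelson and Nguyễn [NN13].
- Its $\ell_1$ form, and the idea of playing $\ell_1$-sparsity against sign-consistency, come from [AGMS14].

Decoupling, the contraction principle, and the inequalities of Chevet, Sudakov and matrix Bernstein can be found in [Ver18].

## 3 A Closed Form and Some Illustrations

Let $B_k=\mathbb E\|\tau\|_T$, where $\tau$ is uniform among the vectors in $\{0,\pm1\}^d$ with $k$ non-zeros. By Jensen's inequality, $B_k$ is non-decreasing and $B_k/k$ is non-increasing. Hence
$$B(\rho)\le(1+\rho d/k)\,B_k.\tag{3.1}$$
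For $\rho<1/d$ we have $B(\rho)\le\rho dB_1\le2\rho d\,B(1/d)$ and $L\le\ln(ed)/(\rho d)$. So when $m\le d$, restricting the supremum in $\Gamma$ to $\rho\ge1/d$ changes it by a factor $O(1)$.

**Corollary 3.1.** *Let $\varepsilon\le1/30$. Up to powers of $\log d$, the least number of rows of a sign-consistent distribution compressing $T$ with error $\varepsilon$ is $\min\{d,M\}$, where, with $B=B(\rho)$,*
$$M=\varepsilon^{-2}\max_{1/d\le\rho\le1}\Big[\min\{w^2B^2,\ \varepsilon B^2/\rho\}+\min\{w^2B,\ B^2/\rho\}\Big].$$

*Proof.* The term $\rho=1$ gives $M=\Omega(w^2/\varepsilon^2)$. Let $\Lambda$ be a sufficiently large polylogarithm of $d$. If $\Lambda^2M>d$, use the identity matrix. Otherwise take $m=\lceil\Lambda^2M\rceil$ and $s=\lceil\Lambda\varepsilon M/w^2\rceil$. Each term of $\Delta$ is then $O(\varepsilon\ln(ed)/\Lambda)$, and Theorem 1 applies.

Conversely, unless $m\ge d/\Lambda$, Theorem 2 gives an $s$ with $\Delta(m,s)\le\Lambda\varepsilon$. Then $s\le\Lambda\varepsilon m/w^2$, and for every $\rho$,
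$$B^2\le\Lambda\varepsilon(2s+\rho m),\qquad B\le\Lambda\varepsilon(2s+\sqrt{\rho m}).$$
Substituting the bound on $s$ gives $m=\Omega(M/\Lambda^2)$. □

Without the sign constraint, Theorems 1 and 3 with $s=m$ give $\min\{d,w^2/\varepsilon^2\}$ in the same sense. In the table below, multiply each entry by $\varepsilon^{-2}$ and cap it at $d$.

| Unit vectors that are | Unconstrained | Sign-consistent |
|---|---|---|
| in any fixed $k$-dimensional subspace | $k$ | $k$ |
| $k$-sparse in the Hadamard basis | $k$ | $k$ |
| $k$-sparse in the neuron basis (cf. [AGMS14]) | $k$ | $k^2$ |
| supported on $k$ of $d/n$ disjoint assemblies of $n$ neurons | $kn$ | $k^2n$ |
| $n\times n$ arrays of rank at most $k$ | $kn$ | $k^2n$ |

To check the table, let $W$ be the middle entry and ignore powers of $\log d$. Each set contains the sphere of a $W$-dimensional subspace, so $w^2=\Omega(W)$.

In the first two rows, $B(\rho)^2\le\rho W$. In the last three, $B(\rho)^2\le\rho W+k$, by the scalar or matrix Bernstein inequality. For those three we also have $B(k/d)^2=\Omega(k)$, because $k$ random coordinates typically include $\Omega(k)$ that are alone in their assembly, or in their row and column. Substituting into Corollary 3.1 gives the last column.

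## 4 Proof of Theorem 1

Let $\mathcal H^{m,d,s}$ be defined like $\mathcal A^{m,d,s}$, but with an independent sign for each non-zero entry [KN14].

**Theorem 1.** *For every $T$ and all integers $1\le s\le m$, the distribution $\mathcal A^{m,d,s}$ compresses $T$ with error $\lesssim\Delta+\Delta^2$. The distribution $\mathcal H^{m,d,s}$ compresses $T$ with error $\lesssim\Gamma+\Gamma^2$.*

The columns are exchangeable, so $\pi$ plays no role. Adding $y$ to $T$ raises $B(\rho)$ by at most $\sqrt\rho$. Since $L\sqrt\rho\le2$ and $\Gamma\ge1/s+w/(3\sqrt m)$, this changes $\Gamma$ and $\Delta$ by a factor $O(1)$. It therefore suffices to bound the expected error on $T$.

We use four lemmas, proved in Appendix A. Let $H,H'\sim\mathcal H^{m,d,s}$ be independent, and put
$$\mathcal D=\mathbb E\sup_{x,x'\in T}|\langle Hx,H'x'\rangle|.$$
The first lemma isolates the effect of Dale's principle.

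**Lemma 4.1.** *We have $\mathbb E\,\mathrm{err}(H,T)\le4\mathcal D$. For $A\sim\mathcal A^{m,d,s}$, we have $\mathbb E\,\mathrm{err}(A,T)\le4sw^2/m+16\mathcal D$.*

We bound $\mathcal D$ by chaining on the images $HT$ and $H'T$. These lie in $\mathbb R^m$, which is why $d$ never appears. Let $\Pi$ be a uniform signed permutation of $\mathbb R^m$, and let $\theta$ be a vector of independent random signs. For bounded $U\subset\mathbb R^m$, define
$$R(U)=\sup_{u\in U}\|u\|_2,\qquad|z|_U=\mathbb E\sup_{u\in U}|\langle z,\Pi u\rangle|,\qquad\beta(U)=\max_{\emptyset\ne I\subseteq[m]}\frac{\mathbb E\sup_{u\in U}|\sum_{r\in I}\theta_ru_r|}{\sqrt{|I|}}.$$

**Lemma 4.2.** *For all bounded $U,V\subset\mathbb R^m$,*
$$\mathbb E\sup_{u\in U,\,v\in V}|\langle u,\Pi v\rangle|\lesssim\sup_{u\in U}|u|_V+\sup_{v\in V}|v|_U+\frac{g(U)R(V)+g(V)R(U)}{\sqrt m}+\beta(U)\beta(V).$$

Let $\mathbf 1_k\in\mathbb R^m$ be the indicator of the first $k$ coordinates, and let $\Phi(k)=\mathbb E\|H^\top\mathbf 1_k\|_T$.

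**Lemma 4.3.** *For $1\le k\le m$, we have $\Phi(k)\lesssim\min\{\sqrt{\Gamma k},\ \Gamma\sqrt{k+s}\}$.*

**Lemma 4.4.** *Let $U=HT$, and let $u_k^*$ be the supremum over $u\in U$ of the $k$-th largest $|u_r|$. Then*
$$\mathbb E\beta(U)\lesssim\sqrt\Gamma,\qquad\mathbb Eu_k^*\lesssim\sqrt{\Gamma/k}+1/\sqrt s,\qquad\mathbb Eg(U)\lesssim\Gamma\sqrt m.$$

**Proof of Theorem 1.** Let $U=HT$, $V=H'T$ and $\bar R=\mathbb ER(U)$. Since $\Pi H'$ has the law of $H'$, we may bound $\mathcal D$ by the expectation of the right side of Lemma 4.2. By independence and Lemma 4.4, its last two terms contribute $\lesssim\Gamma\bar R+\Gamma$.

The seminorm $|\cdot|_V$ is invariant under signed permutations, and $\mathbb E|\mathbf 1_k|_V=\Phi(k)$. For each power of two $k$, group the coordinates of $u$ with ranks $k,\dots,2k-1$. This gives
$$\mathbb E\sup_{u\in U}|u|_V\le\sum_{k=1,2,4,\ldots\le m}\Phi(k)\,\mathbb Eu_k^*.$$
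For $k\le s$, the summand is $\lesssim\sqrt{\Gamma k}\sqrt{\Gamma/k}+\Gamma\sqrt{2s}/\sqrt s\lesssim\Gamma$. For $k>s$, it is $\lesssim\Gamma\bar R$, because $u_k^*\le R(U)/\sqrt k$. The term $\sup_v|v|_U$ is symmetric. Hence $\mathcal D\lesssim\Gamma(1+\bar R)$.

Lemma 4.1 gives $\bar R^2\le1+4\mathcal D$. Since $\mathcal D$ is finite, it follows that $\mathcal D\lesssim\Gamma+\Gamma^2$. Applying Lemma 4.1 again finishes the proof. ∎

## 5 Proof of Theorem 2

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/30$ and $d\ge Cm\log^C(2m)$. Suppose a distribution over sign-consistent $m\times d$ matrices, with at most $s_0$ non-zeros per column, compresses $T$ with error $\varepsilon$. Then $\Delta(m,s)\lesssim\varepsilon$ for some integer $1\le s\le\min\{m,\max\{s_0,1/\varepsilon\}\}$.*

Taking $s_0=m$ covers all sign-consistent matrices.

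Up to constants, the theorem also covers distributions whose error exceeds $\varepsilon$ with probability at most $\varepsilon/d$ for each $\pi$ and $y$. Indeed, replace by zero every matrix having a column of norm above $2$. The error is then always at most $4d$, and its mean is at most $6\varepsilon$.

### 5.1 A Sparsity Lower Bound for Every Set

**Theorem 3.** *Theorem 2 holds without sign-consistency if $\Delta$ is replaced by $\Gamma$.*

The plan is to find structures in the Gram matrix that low dimension and sparsity make unavoidable. A random relabeling places such a structure on a random set of neurons, and the profile measures the resulting error.

We first pass to a single matrix. Let $G$ be a uniform signed permutation of $\mathbb R^d$, and let $C_0$ be a large absolute constant.

**Lemma 5.1.** *There are $\gamma\lesssim\varepsilon$ and a realization $A$ of the distribution with the following properties. Here $v_j$ are the columns of $A$, and $K$ is $A^\top A$ with its diagonal set to zero.*

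*(a) At least $4d/5$ columns are* regular*, meaning $\|v_j\|_2^2\in[\frac12,\frac32]$. The average of $|K_{ij}|$ over $i\ne j$ is at most $\gamma$.*

*(b) $\mathbb E\sup_{x\in T}|\langle Gx,KGx\rangle|\le\gamma$.*

*(c) Let $t\le\min\{d,(2m)^{C_0}\}$ be a power of two. Let $z$ be independent of $G$ and uniform among the vectors with $t$ non-zero entries, each $\pm1/\sqrt t$. Then $\mathbb E\|G^\top Kz\|_T\le\gamma$.*

*Proof.* Permute the columns of the random matrix uniformly, and let $N=A^\top A-I$. By polarization, $\mathbb E|\langle y,Ny'\rangle|\le\varepsilon$ for all unit $y,y'$. Fix a unit vector $y$, and write $[N]=\sup_{x,x'\in T\cup\{y\}}|\langle x,Nx'\rangle|$. Then $\mathbb E[N]\le\varepsilon$.

We claim that flipping the signs of columns costs only a constant factor. For $S\subsetneq[d]$, let $N_S$ be $N$ with all entries outside $S\times S$ set to zero. Let $u$ be the normalized indicator of $S^c$, and let $\bar N$ be the average of $N$ over the permutations of $S^c$. Then
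$$(I-uu^\top)\bar N(I-uu^\top)=N_S+\lambda(I_{S^c}-uu^\top).$$
Here $\lambda=\langle e,\bar Ne\rangle$ for any unit vector $e\perp u$ supported on $S^c$, and $\lambda=0$ if $|S^c|=1$. Therefore
$$[N_S]\le[\bar N]+2\|\bar Nu\|_{T\cup\{y\}}+|\langle u,\bar Nu\rangle|+|\lambda|.$$
The matrix $\bar N$ is an average of matrices distributed as $N$, so $\mathbb E[N_S]\le7\varepsilon$. Flipping the columns in $S$ turns $N$ into $2N_S+2N_{S^c}-N$. Hence $\mathbb E[G^\top NG]\le29\varepsilon$.

Averaging over sign flips extracts the diagonal of $N$, so the diagonal obeys the same bound. Thus $\mathbb E[G^\top KG]\le58\varepsilon$.

Now draw $y$ independently from the law of $z$. Then $Gy$ has that law too, and is independent of $(A,G)$. So the $O(\log2m)$ quantities to be bounded by $\gamma$ each have mean $O(\varepsilon)$ over $A$. By Markov's inequality, their sum is $O(\varepsilon\log 2m)$ with probability at least $2/3$. Also with probability at least $2/3$, the average of $|\|v_j\|_2^2-1|$ is at most $3\varepsilon\le1/10$. Choose $A$ for which both events hold. □

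Fix this $A$ from now on.

**Lemma 5.2.** *Let $J$ be a set of $k$ regular columns, with signs $\tau_j$. Suppose $\|\sum_{j\in J}\tau_jv_j\|_2^2\ge\mu k^2$ and $\mu k\ge3$. Then the average $\bar\mu$ of $\tau_i\tau_jK_{ij}$ over distinct $i,j\in J$ is at least $\mu/2$, and $\mu(B_k^2-1)\le2\gamma$.*

*Proof.* The diagonal terms contribute at most $3k/2\le\mu k^2/2$, which gives the first claim.

Extend $\tau$ by zeros. Averaging $K$ over the signed permutations that fix $\tau$ gives $\bar\mu(\tau\tau^\top-I_J)$. By (b) and Jensen's inequality,
$$\gamma\ge\bar\mu\,(\mathbb E\|G^\top\tau\|_T^2-1)\ge\bar\mu\,(B_k^2-1).\qquad\square$$

Let $s$ be the least integer such that at least $d/3$ regular columns satisfy $\|v_j\|_1^2\le2s$. Call those columns *light*. By Cauchy–Schwarz, $1\le s\le\min\{m,s_0\}$. The following is proved in Appendix B.

**Proposition 5.3.** *For this $s$, we have $Q(\rho)+P(\rho)\lesssim\gamma$ for all $\rho$.*

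**Proof of Theorem 3.** Since $P(1)\ge w/(3\sqrt m)$, we have $w\lesssim\varepsilon\sqrt m$. Put $s'=\max\{s,\min\{m,\lfloor1/\varepsilon\rfloor\}\}$. Then $1/s'\lesssim\varepsilon$. Both $Q$ and $P$ are non-increasing in $s$, so $\Gamma(m,s')\lesssim\varepsilon$. ∎

### 5.2 The Price of Sign-Consistency

**Proof of Theorem 2.** By the minimality of $s$, there is a set $J$ of $k\ge d/3$ regular columns with $\|v_j\|_1^2\ge s/2$. Let $\tau_j$ be the sign of column $j$. The entries of $\sum_J\tau_jv_j$ sum to at least $k\sqrt{s/2}$, so Lemma 5.2 applies with $\mu=s/(2m)$.

Its first conclusion, together with Lemma 5.1(a), gives $s/m=O(\gamma)$. Its second gives $(s/m)(B_k^2-1)\le4\gamma$. Since $w\le3B_k$, we obtain $sw^2/m=O(\gamma)$. With $s'$ as above,
$$\frac{s'w^2}m\le\frac{sw^2}m+\frac{w^2}{\varepsilon m}\lesssim\varepsilon.$$
Hence $\Delta(m,s')\lesssim\varepsilon$. ∎

The proof uses only that $|\sum_rA_{rj}|=\Omega(\|v_j\|_1)$. So Theorem 2 remains true if merely 51% of each neuron's synaptic weight has one sign.

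## 6 Tight Bounds in Terms of Gaussian Width

In this section, tildes hide powers of $\log(g/\varepsilon)$.

**Theorem 4.** *Let $g\ge1$ and $\varepsilon\le1/30$.*

*(a) In any dimension $d$, every $T$ with $g(T)\le g$ is compressed with error $\varepsilon$ by $\mathcal A^{m,d,s}$, for some $m=\tilde O(g^4/\varepsilon^3)$ and $s=\tilde O(g^2/\varepsilon^2)$.*

*(b) For some $T$ with $g(T)=O(g)$, every sign-consistent distribution with error $\varepsilon$ has $m=\tilde\Omega(g^4/\varepsilon^3)$.*

*Proof.* (a) For $\rho\le1/2$, a standard Gaussian has magnitude $\Omega(\sqrt L)$ with probability at least $\rho$. By contraction, $B(\rho)=O(g/\sqrt L)$. This also holds for $\rho>1/2$, since $w=O(g)$. Therefore
$$\Delta=O\big(sg^2/m+g^2/s+g/\sqrt s\big).$$
Apply Theorem 1 with $s=\lceil\Lambda^2g^2/\varepsilon^2\rceil$ and $m=\lceil\Lambda^3g^4/\varepsilon^3\rceil$, for a suitable $\Lambda=\tilde O(1)$.

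(b) We may assume that $g/\varepsilon$ is large and that $m\le g^4/\varepsilon^3$. Let $\Lambda=\tilde O(1)$ bound the factor lost in Theorem 2. Put $\alpha=6\Lambda\varepsilon$ and $d=\lceil\exp(g^2/\alpha^2)\rceil$, so $d\ge(g/\varepsilon)^{10}$. Let $T$ be the union of the unit sphere of the first $\lfloor g^2\rfloor$ coordinates and the set $\{x:\|x\|_1\le\alpha,\ \|x\|_2\le1\}$. Then $g(T)=O(g)$ and $w=\Omega(g)$.

At $\rho=d^{-1/2}$ we have $B(\rho)\ge\alpha/2$ and $\rho m\le1$. The $s$ given by Theorem 2 thus satisfies
$$\frac{L\,\alpha/2}{L+s+1}\le P(\rho)\le\Lambda\varepsilon=\frac\alpha6.$$
Hence $s\ge L=\tilde\Omega(g^2/\varepsilon^2)$. Combining this with $sw^2/m\le\Lambda\varepsilon$ gives the claim. ∎

# Appendix

## A Proofs of the Lemmas for Theorem 1

### A.1 Proof of Lemma 4.1

Both matrices have independent, centered columns of unit norm. The error is therefore $\sup|\sum_{i\ne j}x_ix'_j\langle v_i,v_j\rangle|$. The sum is four times the mean, over a random subset $S$, of the terms with $i\in S$ and $j\notin S$. Replace the columns outside $S$ by independent copies, and restore the missing terms by Jensen's inequality. This gives
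$$\mathbb E\,\mathrm{err}(A,T)\le4\,\mathbb E\sup_{x,x'}|\langle Ax,A'x'\rangle|,$$
where $A'$ is an independent copy of $A$. The same holds for $H$.

Write column $j$ of $A$ as $\sigma_j\eta_j/\sqrt s$, with $\eta_j\in\{0,1\}^m$. Let $A_\circ$ have columns $\sigma_j(\eta_j-\frac sm\mathbf 1_m)/\sqrt s$. These are orthogonal to $\mathbf 1_m$, so
$$\langle Ax,A'x'\rangle=\tfrac sm\langle\sigma,x\rangle\langle\sigma',x'\rangle+\langle A_\circ x,A'_\circ x'\rangle.$$
The first term contributes $sw^2/m$. For the second, it suffices to show that $\mathbb EF(A_\circ)\le2\,\mathbb EF(H)$ for every seminorm $F$, and to apply this twice.

By Jensen's inequality we may replace $\eta_j-\frac sm\mathbf 1_m$ by $\eta_j-\tilde\eta_j$, where $\tilde\eta_j$ is an independent copy. Match the two supports by a random bijection that fixes their common elements, giving pairs $(a_l,b_l)$. The joint law is unchanged by swapping the two members of a pair. So $\sigma_j(\eta_j-\tilde\eta_j)$ has the law of
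$$\sum_l\theta_le_{a_l}-\sum_l\theta_le_{b_l}.$$
Each of these two sums is distributed as $\sqrt s$ times a column of $H$. The triangle inequality completes the proof. □

### A.2 Proof of Lemma 4.2

We use two known results.

- **Talagrand's inequality** [KR05]. Let $X=\sup_a|\sum_rf_r(a)|$, where the $f_r$ are independent centered processes with $|f_r(a)|\le b$ and $\sum_r\mathbb Ef_r(a)^2\le\sigma^2$. Then $X\le2\mathbb EX+O(\sigma\sqrt t+bt)$ with probability at least $1-e^{-t}$.
- **Fat-shattering** [ABCH97]. A set $I$ of coordinates is *$h$-shattered* by $U$ if there are levels $c_r$ such that, for all signs $\theta$, some $u\in U$ has $\theta_r(u_r-c_r)\ge h$ on $I$. Suppose $U\subset[-1,1]^m$, $0<h\le1$, and no set of more than $\nu$ coordinates is $(h/4)$-shattered. Then $U$ has an $\ell_\infty$ cover of radius $h$ and size $\exp(O((\nu+1)\log^2(2m/h)))$.

**One Scale.** Let $Z\subset\mathbb R^m$ have at most $e^t$ elements, with $t\ge1$, and let $Y\subset\mathbb R^m$ be bounded. We claim
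$$\mathbb E\sup_{z\in Z,\,y\in Y}|\langle z,\Pi y\rangle|\lesssim\max_{z\in Z}|z|_Y+\sqrt{t/m}\,R(Z)R(Y)+t\sup_{z,y}\|z\|_\infty\|y\|_\infty.\tag{A.1}$$

Write $\langle z,\Pi y\rangle=\sum_r\theta_rz_ry_{\pi(r)}$. Let $j_1,\dots,j_m$ be independent and uniform in $[m]$. Let $S$ be the set of $r$ whose value $j_r$ occurs exactly once. Extend $(j_r)_{r\in S}$ uniformly to a permutation $\pi$. Then $\pi$ is uniform and independent of $S$, and $\Pr[r\in S]=(1-1/m)^{m-1}\ge1/e$.

Apply Jensen's inequality over $S$, and then over the signs outside $S$. This bounds the left side of (A.1) by $e\,\mathbb E\max_zX_z$, where
$$X_z=\sup_{y\in Y}\Big|\sum_r\theta_rz_ry_{j_r}\Big|.$$

To bound $\mathbb EX_z$, condition on which of the $j_r$ coincide. Split the indices into first occurrences, second occurrences, and so on. On each class, $r\mapsto j_r$ is a uniform injection, so the class contributes at most $|z|_Y$. The expected number of classes is $O(\log2m)$. Thus $\mathbb EX_z\lesssim|z|_Y$.

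The variance of each sum in $X_z$ is $\|z\|_2^2\|y\|_2^2/m$. Talagrand's inequality and a union bound over $Z$ now give (A.1).

**Chaining.** Taking singletons $I$ shows that $U\subset[-\beta(U),\beta(U)]^m$. If $I$ is $h$-shattered, then $h|I|\le\beta(U)\sqrt{|I|}$, so $|I|\le\beta(U)^2/h^2$.

Let $n_0=\lceil\log_2m\rceil$. For $1\le n\le n_0$, intersect the cells of an $\ell_\infty$ cover from fat-shattering with those of an $\ell_2$ cover from Sudakov's inequality. This gives a map $p_n:U\to U$ such that $\log|p_n(U)|\lesssim2^n$ and the residual $r_nu=u-p_nu$ satisfies
$$\|r_nu\|_\infty\le2^{-n/2}\beta(U),\qquad\|r_nu\|_2\le2\cdot2^{-n/2}g(U).$$
These bounds also hold for $p_0=0$. Do the same for $V$. Telescoping gives
$$\langle u,\Pi v\rangle=\sum_{n=1}^{n_0}\Big[\langle p_nu-p_{n-1}u,\Pi r_{n-1}v\rangle+\langle r_nu,\Pi(p_nv-p_{n-1}v)\rangle\Big]+\langle r_{n_0}u,\Pi r_{n_0}v\rangle.$$
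The last term has absolute value at most $m2^{-n_0}\beta(U)\beta(V)\le\beta(U)\beta(V)$.

For the first term in the bracket, apply (A.1) with $Z=\{p_nu-p_{n-1}u:u\in U\}$, $Y=r_{n-1}V$ and $t\lesssim2^n$. Here $|z|_Y\le4\sup_u|u|_V$ and $R(Z)\le2R(U)$. The powers of two cancel, leaving
$$\lesssim\ \sup_u|u|_V+R(U)g(V)/\sqrt m+\beta(U)\beta(V).$$
The second term in the bracket is symmetric. Summing over the $n_0$ scales proves the lemma. □

### A.3 Proof of Lemma 4.3

The coordinates of $\sqrt s\,H^\top\mathbf 1_k$ are independent copies of a symmetric integer variable $\zeta$. It satisfies $|\zeta|\le\min\{k,s\}$ and has variance $\lambda=ks/m$. By contraction,
$$\sqrt s\,\Phi(k)\le\sum_{\ell=1,2,4,\ldots\le\min\{k,s\}}\ell\,B\big(\Pr[|\zeta|\ge\ell]\big).$$

Fix $\ell$ and let $\rho=\Pr[|\zeta|\ge\ell]$. Chebyshev's inequality gives $\ell^2\rho m\le ks$.

The variable $\zeta$ is a sum of a hypergeometric number of signs. Comparison with the binomial [Hoe63] gives $\mathbb Ee^{t\zeta}\le e^{\lambda(\cosh t-1)}\le e^{\lambda t^2}$ for $|t|\le1$. Hence $L\ge\min\{\ell^2/(4\lambda),\ell/2\}$, and so
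$$\ell^2/L\le6k,\qquad\ell\le2L+2\sqrt{\lambda L}.$$

The inequalities $Q(\rho)\le\Gamma$ and $P(\rho)\le\Gamma$ now give
$$\ell^2B(\rho)^2\le\Gamma\ell^2\,(1+s/L+\rho m)=O(\Gamma ks),$$
$$\ell B(\rho)\le\Gamma\ell\,\big(1+\min\{s/L,\sqrt{m/L}\}+\sqrt{\rho m}\big)=O\big(\Gamma(s+\sqrt{ks})\big).$$
Sum over the $O(\log2m)$ values of $\ell$. □

### A.4 Proof of Lemma 4.4

Let $F$ be a seminorm on matrices, bounded by $a$ times the Frobenius norm. We claim
$$\Pr\big[F(H)>3\,\mathbb EF(H)+a\sqrt{8t/s}\big]\le e^{-t}.\tag{A.2}$$

Generate each column by choosing $s$ random disjoint blocks of $\lfloor m/s\rfloor$ rows, and then one signed entry in each block. Condition on all the blocks. The remaining choices are independent vectors of norm $1/\sqrt s$ on disjoint sets of entries. A convex $a$-Lipschitz function of such vectors exceeds its mean by $a\sqrt{8t/s}$ with probability at most $e^{-t}$ [BLM13, Theorem 6.7].

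It remains to bound the conditional mean by $3\,\mathbb EF(H)$. Take an unconditioned column. In each block that it meets, keep one of its non-zeros at random, and delete all its other entries. Because the signs are independent, doing this to every column does not increase $\mathbb EF$.

Now fill the empty blocks with fresh random entries. The filled column has the conditioned law and is independent of which blocks were met. Each block is met with the same probability $c\ge1-e^{-1/2}>1/3$. So, given the filled column, the thinned column has mean $c$ times the filled one. Jensen's inequality gives the required bound, and (A.2) follows.

For $|I|=k$, let $\theta_I$ be $\theta$ with its coordinates outside $I$ set to zero. Let $z\in\{0,\pm1\}^m$ have $k$ non-zeros. Consider the seminorms
$$F_I(H)=k^{-1/2}\,\mathbb E_\theta\|H^\top\theta_I\|_T,\qquad F_z(H)=k^{-1}\|H^\top z\|_T.$$
Both satisfy the hypothesis of (A.2) with $a=k^{-1/2}$. Their means are $\Phi(k)/\sqrt k$ and $\Phi(k)/k$. There are at most $(2m)^k$ of each kind.

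Apply (A.2) with $t+2k\ln(2m)$ in place of $t$, and take a union bound over all $k$, $I$ and $z$. With probability at least $1-2e^{-t}$, each of these seminorms is at most three times its mean plus $O(\sqrt{(t+\log2m)/s})$.

We have $\beta(U)=\max_IF_I$, $u_k^*\le\max_zF_z$ and $1/s\le\Gamma$. So Lemma 4.3 gives the first two claims. Finally, contraction gives $\mathbb Eg(U)\le O(\sqrt{\log2m})\,\Phi(m)\lesssim\Gamma\sqrt m$. □

## B Proof of Proposition 5.3

By Section 3 we may assume $\rho\ge1/d$. The hypothesis on $d$ lets us assume that each quantity below that is $\gtrsim d/m$ exceeds a prescribed constant. We use three observations.

1. If a vector $\zeta$ has $k$ entries of magnitude at least $b$, then $\mathbb E\|G^\top\zeta\|_T\ge bB_k$. This follows by contraction.
2. Once $P(\rho)\lesssim\gamma$ is known, to bound $Q(\rho)$ it suffices to find a set as in Lemma 5.2 with $k\gtrsim\rho d$ and $\mu\gtrsim L/(L+s+\rho m)$. Indeed, (3.1) gives $B(\rho)\lesssim B_k$. If $B_k\ge2$, use Lemma 5.2. Otherwise use $Q(\rho)\le2B(\rho)P(\rho)$.
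3. Call an entry *large* if its magnitude is at least $a_0=1/\sqrt{32s}$. In a light column, the other entries have squared mass at most $a_0\sqrt{2s}=1/4$. So the large entries have squared mass at least $1/4$.

### B.1 The Case $\rho\le(2m)^{-40}$

Let $\ell=\min\{s,\lfloor\ln(1/\rho)/(16\ln2m)\rfloor\}\ge1$. Define the *type* $\tilde v$ of a light column $v$ as follows. Keep its $\ell$ biggest large entries, or all its large entries if there are fewer, and round each towards zero to a number $\pm2^ia_0$. There are at most $(2m)^{4\ell}\le\rho^{-1/4}$ types, and
$$\langle v,\tilde v\rangle\ge\|\tilde v\|_2^2\ge\mu:=\frac{\ell}{128s}\gtrsim\min\{1,L/s\}.$$
Hence any $k\ge384m$ columns of one type satisfy the hypotheses of Lemma 5.2 with this $\mu$. The most common type has at least $d\rho^{1/4}/3\ge384m\,\rho d$ columns. This is the set required by Observation 2.

It remains to bound $P(\rho)$. Consider any $n=\lceil\rho^{-1/2}\rceil$ light columns. At least $\rho^{-1/4}\ge384m$ of them share a type, so some pair has $|K_{ij}|\ge\mu/2$.

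We also use Alon's theorem [Alo09]. If $n$ unit vectors in $\mathbb R^m$ have pairwise inner products of magnitude at most $b$, with $n^{-1/2}\le b<1/2$, then $m=\Omega(\log n/(b^2\log(1/b)))$. Our $n$ normalized columns have an inner product of magnitude at least $(2m)^{-1/2}$, by the Welch bound. Alon's theorem therefore shows that the largest one is $\gtrsim\min\{1,\sqrt{L/m}\}$.

Thus there is a number
$$b\gtrsim\min\big\{1,\max\{L/s,\sqrt{L/m}\}\big\}$$
such that the graph $\{|K_{ij}|\ge b\}$ on the light columns has no independent set of size $n$.

Let $k=\lceil\rho d\rceil$. By greedy selection, fewer than $nk\le d/6$ vertices have degree below $k$. So at least $d/6$ vertices have degree at least $k$. Lemma 5.1(c) with $t=1$ and Observation 1 give $bB_k\le6\gamma$. By (3.1), $P(\rho)\lesssim\gamma$.

### B.2 The Case $\rho>(2m)^{-40}$

Here $L\lesssim1$.

**The Set for Observation 2.** Apply the pigeonhole principle to dyadic magnitudes. There is an $a\ge a_0$ such that $\gtrsim d$ light columns each have $\gtrsim a^{-2}$ entries of magnitude at least $a$.

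As long as half of these columns remain, some row has such an entry in $\gtrsim d/(a^2m)$ of the remaining columns. We can therefore extract disjoint clusters of a common size $p\gtrsim d/(a^2m)$ that cover $\gtrsim d$ columns. With suitable signs, each cluster sums to a vector of norm at least $pa$.

Take $h=\lceil\rho d/p\rceil$ clusters, or all of them if there are fewer. Averaging over one further random sign per cluster shows that some signed sum has squared norm at least $hp^2a^2$. So Lemma 5.2 applies with
$$k=hp\gtrsim\rho d,\qquad\mu=a^2/h\gtrsim1/(s+\rho m),\qquad\mu k=a^2p\gtrsim d/m.$$

**A Welch Bound for Sparse Vectors.** We claim there are $c_0\gtrsim1$ and $b_0\gtrsim1/\min\{s,\sqrt m\}$ such that every set $J$ of $n\ge d/6$ light columns satisfies
$$\sum_{i,j\in J:\ |K_{ij}|\ge b_0}K_{ij}^2\ \ge\ c_0d^2/m.\tag{B.1}$$

Let $f_r=\frac1n\sum_{j\in J}|A_{rj}|$ be the load of row $r$, so that $\sum_rf_r\le\sqrt{2s}$. Split the rows into the class $\{f_r\le1/m\}$ and $O(\log2m)$ dyadic classes. Some class $R$ carries squared mass $\gtrsim n$ in the columns of $J$. Put $m'=m$ if $R$ is the first class, and $m'=|R|$ otherwise. In both cases $\sum_{r\in R}f_r^2\le4s/m'$.

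Let $X$ be the Gram matrix of the columns in $J$, and let $Y$ be the Gram matrix of their restrictions to $R$. Both $Y$ and $X-Y$ are positive semidefinite, and $Y$ has rank at most $m'$. Hence
$$\sum_{i,j}X_{ij}Y_{ij}\ge\|Y\|_F^2\ge\frac{(\mathrm{tr}\,Y)^2}{m'}\gtrsim\frac{n^2}{m'},\qquad\text{while}\qquad\sum_{i,j}|Y_{ij}|\le\frac{4sn^2}{m'}.$$
In the first sum, the diagonal contributes at most $9n/4\le\|Y\|_F^2/4$. For a suitable $b_0\gtrsim1/s$, the off-diagonal pairs with $|K_{ij}|<b_0$ also contribute at most $\|Y\|_F^2/4$. By Cauchy–Schwarz, the remaining pairs satisfy $\sum K_{ij}^2\ge\|Y\|_F^2/4$. This is at least $2c_0d^2/m$ for some $c_0\gtrsim1$.

If $b_0<\sqrt{c_0/m}$, raise it to that value. This removes at most $c_0d^2/m$ from the sum, and (B.1) follows.

**A Nearly Regular Graph.** Let $b$ range over the $q=O(\log2m)$ values $2^ib_0\le3/2$. Put $D_b=\lceil c_0d/(4qmb^2)\rceil$. For each $b$, choose a maximal graph on the light columns that has degrees at most $D_b$ and uses only pairs with $b\le|K_{ij}|<2b$.

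Suppose each of these graphs had fewer than $d/(6q)$ vertices of degree $D_b$. Then at least $d/6$ light columns would be below the degree limit in every graph. By maximality, each pair of them with $|K_{ij}|\ge b_0$ would be an edge of one of the graphs. Their sum in (B.1) would be at most $d\sum_b4b^2(D_b-1)<c_0d^2/m$, a contradiction.

So for some $b\ge b_0$ there is a graph with maximum degree $D\le d$ and $\gtrsim dD$ edges. Every edge has $|K_{ij}|\ge b$, and $b^2D\gtrsim d/m$.

**The Bound on $P(\rho)$.** Let $t$ be the largest power of two not exceeding $\max\{1,\rho d/D\}$. Then $\rho d/2<tD\le d$. Also $t\le d/D\lesssim m$, so $t$ is allowed in Lemma 5.1(c).

Draw $z$ as in that lemma. Let $\nu$ count the vertices $j$ that have a neighbor in the support of $z$ and satisfy $|(Kz)_j|\ge b/\sqrt t$. We always have $\nu\le tD$.

A vertex $j$ has such a neighbor with probability at least $t\deg(j)/(2d)$. In that case, at least one of the two signs of that neighbor makes $|(Kz)_j|\ge b/\sqrt t$. Hence $\mathbb E\nu\gtrsim tD$. By Observation 1, the monotonicity of $B_k/k$, and (3.1),
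$$\gamma\ \ge\ \frac b{\sqrt t}\,\mathbb EB_\nu\ \ge\ \frac b{\sqrt t}\cdot\frac{\mathbb E\nu}{tD}\,B_{tD}\ \gtrsim\ \frac b{\sqrt t}\,B(\rho).$$
Finally,
$$\frac b{\sqrt t}\ge\min\Big\{b,\ \sqrt{\frac{b^2D}{\rho d}}\Big\}\gtrsim\frac1{\min\{s,\sqrt m\}+\sqrt{\rho m}}.$$
Thus $P(\rho)\lesssim\gamma$, and Observation 2 gives $Q(\rho)\lesssim\gamma$. ∎
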